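# Solution sets of recourse models for power dispatch: error bounds for arbitrary demand distributions

Claude

*Autonomous unpublished manuscript*

Gröwe, Römisch and Schultz bounded the Hausdorff distance between the solution set of a simple recourse model and its kernel estimate. They assumed quadratic costs and smooth demand distributions with positive densities at the optimal tender. We prove a finite-sample bound with no assumption on the demand distribution. It holds for i.i.d. data, nonnegative kernels, complete linear recourse with random right-hand side, a feasible polytope, and costs that are sums of convex functions of linear forms. With probability at least $1-Ne^{-u}$, the error is at most $1+\varepsilon$ times the largest error produced by a distribution within relative entropy $u/n$ of the true one. Here $N$ depends only on $\varepsilon$ and the matrices of the model. For the unsmoothed estimate, a two-point lower bound matches this up to a factor $2(1+\varepsilon)$ in the error and $4N$ in the probability. For simple recourse with quadratic costs, smooth marginals and suitable bandwidths, we also replace the earlier bounds by exact limits. If a certain covariance matrix is nonsingular, this gives a necessary and sufficient condition for the rate $n^{-1/2}$.

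Keywords: Power dispatch, stochastic programming, Hausdorff distance, relative entropy, kernel estimation.

## 1. Introduction

A dispatcher fixes a generation schedule before the demand is known, and knows the demand distribution only through $n$ load records. Pumped storage plants and contracts can often substitute for each other, so the optimal schedules form a set $\psi$. We ask how far this set is, in Hausdorff distance $d_H$, from the set $\hat\psi_n$ computed from the records.

Gröwe, Römisch and Schultz [8, theorem 3.3] treated simple recourse, quadratic costs and kernel estimates. They obtained the almost sure rate $(\log\log n/n)^{1/2}$, the mean rate $n^{-1/2}$ and an asymptotic tail bound, with unspecified constants. Their marginal distribution functions are smooth, and their condition (3.6) requires all marginal densities to be positive at the optimal tender.

That theorem rests on the Lipschitz estimate of Römisch and Schultz [20], which followed work of Shapiro [21] and uses strong convexity of the expected recourse function. Dentcheva and Römisch [4] computed directional derivatives of the solution sets under quadratic growth. For more general programs there are exponential bounds [13], confidence sets [24], and almost sure and mean rates [1, 18]. These convert an error in the objective into a distance by means of a growth or conditioning assumption. Limit laws are known for unique solutions [14], for $L_1$ regression with irregular densities [15], and for solution sets of linear programs with an estimated right-hand side [16].

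A second line of work measures the difficulty of an estimation problem by a modulus of continuity, following Donoho and Liu [5]. For local versions in stochastic optimization see [6, 26]. Yang and Yuan [25] study the regret of linear objectives over relative entropy balls. Both [25] and [12] give settings in which sample average approximation misses the local benchmark.

Our main result, theorem 3.5, shows that for the recourse models of section 2 the estimated solution set attains the relative entropy modulus $\omega$ at every distribution and every sample size:
$$P\big(d_H(\psi,\hat\psi_n)>(1+\varepsilon)\,\omega(u/n)\big)\le Ne^{-u}.$$
The data are i.i.d. and the kernel is nonnegative. No density, moment, growth or uniqueness condition is needed. We know of no earlier bound of this kind for solution sets. The proof covers the possible objectives by a bounded number of convex classes, each of which either locates the solution set accurately or shows that it is far from $\psi$. An inequality of Csiszár [2] is then applied to each class. The constant $N$ is explicit but large, and we do not claim that it is optimal.

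Section 2 describes the model and section 3 proves the main result. Section 4 returns to the setting of [8] and computes exact limits. Section 5 contains examples.

## 2. The model

In [8], the vector $x\in\mathbb R^m$ collects thermal outputs, generation and pumping levels, and contract levels over $T$ time intervals. The tender $Ax\in\mathbb R^T$ is the net supply. For a demand distribution $\nu$ on $\mathbb R^T$, let $\psi(\nu)$ be the solution set of
$$\min\{g(x)+Q_\nu(Ax):x\in C\},\qquad Q_\nu(\chi)=\int[\Phi(\zeta-\chi)-\Phi(\zeta)]\,\nu(d\zeta).\tag{2.1}$$
Throughout, $A\ne0$ and the following assumptions hold.

* **(A1)** $C=\{x:\langle a_j,x\rangle\le\bar a_j,\ j\in J\}$ is a nonempty bounded polyhedron.
* **(A2)** $g(x)=\sum_{i\in I}g_i(\langle a_i,x\rangle)$ with finitely many convex $g_i:\mathbb R\to\mathbb R$.
* **(A3)** $\Phi(\zeta)=\min\{\langle q,y\rangle:Wy=\zeta,\ y\ge0\}$ is finite for all $\zeta\in\mathbb R^T$.

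Assumption (A2) covers all convex quadratic functions and all separable convex fuel costs. *Simple recourse* means $W=(\mathrm{Id},-\mathrm{Id})$, with costs $q_t^+,q_t^-$ such that $q_t:=q_t^++q_t^->0$. Since $\Phi$ is Lipschitz, $Q_\nu$ is finite for every $\nu$. If $\nu$ has a first moment, subtracting $\Phi(\zeta)$ changes the usual objective by a constant.

We need some constants. For each hyperplane spanned by $T-1$ linearly independent columns of $W$, choose a normal $p$ with $\|p\|_1=1$, and let $\mathcal N$ be the set of these normals. Let $\mathcal V$ consist of the vectors $\pm a/|a|$, where $a$ runs through the nonzero vectors among the $a_i$, $a_j$ and $A^\top p$, $p\in\mathcal N$. Here $|\cdot|$ is the Euclidean norm. By (A1), $\mathcal V$ spans $\mathbb R^m$. Let $\mathcal E$ be the finite set of unit vectors orthogonal to $m-1$ linearly independent members of $\mathcal V$.

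Let $\alpha\le1$ and $\alpha_0$ be the smallest nonzero values of $|\langle v,e\rangle|$ and $|\langle p,Ae\rangle|$, respectively, over $v\in\mathcal V$, $p\in\mathcal N$, $e\in\mathcal E$. Put
$$M=\operatorname{card}\mathcal V,\qquad\kappa=m/\alpha,\qquad\kappa_0=m/\alpha_0,\qquad N_\varepsilon=(35\kappa^4/\varepsilon)^{mM}.\tag{2.2}$$
These numbers do not depend on the distribution, the functions $g_i$, the costs $q$ or the bounds $\bar a_j$.

We use Hoffman's theorem [11] several times. It states that the distance from a point to a nonempty polyhedron is at most a constant, depending only on the constraint matrix, times the largest constraint violation.

## 3. Estimation and finite-sample analysis of the model

Let $\xi_1,\xi_2,\dots$ be i.i.d. with an arbitrary distribution $\mu$ on $\mathbb R^T$, and let $\mu_n$ be the empirical measure. In this section the kernel $k$ is a probability density on $\mathbb R$. For $b\ge0$, let $\nu^b$ be the law of $\zeta+b\tau$, where $\zeta\sim\nu$ and the components of $\tau$ have density $k$, all independent. We set
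$$\psi=\psi(\mu),\qquad\hat\psi_n=\psi(\mu_n^{b_n}).$$
For simple recourse this is the estimate of [8]. For $b_n=0$ it is the sample average approximation. As in [8], the Hausdorff distances below are measurable. With $\mathrm{KL}$ denoting relative entropy, define
$$\omega_b(\delta)=\sup\{d_H(\psi,\psi(\nu^b)):\mathrm{KL}(\nu\|\mu)\le\delta\}.\tag{3.1}$$

We first isolate the property of (2.1) that the proof uses. Two vectors $h,h'$ *conform* if $\langle v,h\rangle\langle v,h'\rangle\ge0$ for all $v\in\mathcal V$. Let $\mathcal F$ be the class of convex $f:\mathbb R^m\to\mathbb R$ that have a nonempty compact set $S(f)$ of minimizers and satisfy
$$f(x+h')-f(x)\le f(x+h+h')-f(x+h)\quad\text{whenever }h,h'\text{ conform}.\tag{3.2}$$
The directional derivatives then satisfy $f'(x;h')\le f'(x+h;h')$. Inequality (3.2) is familiar from separable convex optimization [17].

**PROPOSITION 3.1**

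There is $\lambda_0>0$ such that, for every $\nu$, the function
$$f_\nu(x)=g(x)+Q_\nu(Ax)+\lambda_0\sum_{j\in J}(\langle a_j,x\rangle-\bar a_j)_+$$
belongs to $\mathcal F$ and has $S(f_\nu)=\psi(\nu)$. For fixed $z,e,b$, there is a bounded Borel function $\phi$ with $f'_{\nu^b}(z;e)=\int\phi\,d\nu$ for all $\nu$.

*Proof*

On $\{x:d(x,C)\le1\}$, the functions $g+Q_\nu(A\,\cdot)$ have a common Lipschitz constant. By Hoffman's theorem, for large $\lambda_0$ the minimizers of $f_\nu$ on this set are exactly the points of $\psi(\nu)$. They are interior points, so convexity gives $S(f_\nu)=\psi(\nu)$. The last assertion follows by dominated convergence.

A convex function of one linear form $\langle v,x\rangle$, $v\in\mathcal V$, satisfies (3.2). It therefore suffices to show that
$$\Phi(\zeta+d')-\Phi(\zeta)\le\Phi(\zeta+d+d')-\Phi(\zeta+d)\quad\text{if }\langle p,d\rangle\langle p,d'\rangle\ge0\text{ for all }p\in\mathcal N.\tag{3.3}$$
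The cones spanned by the dual feasible bases of $W$ cover $\mathbb R^T$, and $\Phi$ is linear on each. Hence $\Phi$ is linear on each region cut out by the hyperplanes $p^\perp$.

For almost every $\zeta$, the segment $[\zeta,\zeta+d]$ has its endpoints off these hyperplanes and crosses them one at a time. At a crossing of $p^\perp$ we have $\langle p,d\rangle\neq0$, and by continuity of $\Phi$ the gradient jumps by a multiple $\lambda p$. Convexity gives $\lambda\langle p,d\rangle\ge0$, hence $\lambda\langle p,d'\rangle\ge0$. Thus the Lipschitz function $\Phi(\cdot+d)-\Phi(\cdot)$ has a nonnegative derivative in direction $d'$ almost everywhere. This proves (3.3). □

Next we recall Rockafellar's conformal decomposition [19]. For $h\in\mathbb R^m$ let
$$K_h=\{h':\langle v,h'\rangle\ge0\text{ for all }v\in\mathcal V\text{ with }\langle v,h\rangle\ge0\}.$$
This pointed polyhedral cone contains $h$ in its relative interior, and its extreme rays are generated by members of $\mathcal E$. Any two of its elements conform, and the norm $|h'|_{\mathcal V}=\sum_v|\langle v,h'\rangle|$ is additive on it. By Carathéodory's theorem,
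$$h=\sum_{j=1}^l\lambda_je_j,\qquad l\le m,\quad\lambda_j>0,\quad e_j\in\mathcal E\cap K_h.\tag{3.4}$$
For $f\in\mathcal F$, inequality (3.2) gives the exchange property
$$x,\ x+h+h'\in S(f),\ \ h,h'\text{ conform}\quad\Longrightarrow\quad x+h'\in S(f).\tag{3.5}$$

Let $\sigma_S$ denote the support function of a set $S$. For $v\in\mathcal V\cup\{0\}$, let $S_v(f)$ be the set of maximizers of $\langle v,\cdot\rangle$ on $S(f)$. Given $z\in\mathbb R^m$ and $\rho>0$, we say that $f$ *passes the test* $(z,v,\rho)$ if
$$f'(z+\rho e;e)\ge0\ \text{ for all }e\in\mathcal E,\quad\text{with strict inequality when }\langle v,e\rangle>0.$$
The next result shows that this test locates $S_v(f)$. Its arguments are in the tradition of the proximity theorems of [10]. For test sets and proximity bounds that do not depend on the number of scenarios, see [3, 9].

**PROPOSITION 3.2**

Let $f\in\mathcal F$, $S=S(f)$ and $S_v=S_v(f)$.

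(i) For $x\in S$ and $v\in\mathcal V$, $d(x,S_v)\le(\sigma_S(v)-\langle v,x\rangle)/\alpha$.

(ii) For $\tilde f\in\mathcal F$, $d_H(S,S(\tilde f))\le\kappa\max_{v\in\mathcal V}|\sigma_S(v)-\sigma_{S(\tilde f)}(v)|$.

(iii) If $d(z,S_v)<\alpha\rho$, then $f$ passes the test $(z,v,\rho)$.

(iv) If $f$ passes the test $(z,v,\rho)$, then $d(z,S_v)\le m\rho$.

*Proof*

(i) Take $y\in S_v$ and decompose $y-x$ as in (3.4). All $\langle v,e_j\rangle$ are nonnegative. Let $h'$ be the sum of the terms with $\langle v,e_j\rangle>0$. By (3.5), $x+h'\in S_v$. Moreover, $\alpha|h'|\le\langle v,y-x\rangle$.

(ii) Let $z\notin S$, and let $y\in S$ minimize $|z-y|_{\mathcal V}$. Put $D=\operatorname{cone}(S-y)$ and $\mathcal V_0=\{v\in\mathcal V:\langle v,y\rangle=\sigma_S(v)\}$. We claim that
$$D=\{h:\langle v,h\rangle\le0\text{ for all }v\in\mathcal V_0\}.\tag{3.6}$$
If $h\in D$ and $h'\in K_h$, then $h-\theta h'\in K_h$ for small $\theta>0$, so (3.5) gives $h'\in D$. Hence the convex cone $D$ is a finite union of cones $K_h$, and is polyhedral.

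The span of $K_h$ is the intersection of the hyperplanes $v^\perp$ that contain $h$. Some $K_h\subset D$ has the dimension of $D$, so the span of $D$ is an intersection of such hyperplanes. If $h\in D$ lies only on hyperplanes $v^\perp$ that contain $D$, then $K_h$ is a neighbourhood of $h$ in the span of $D$. Therefore each facet of $D$ is covered by the hyperplanes $v^\perp\not\supset D$, and so lies in one of them. This proves (3.6).

Let $\lambda e$ be the longest term in a decomposition (3.4) of $z-y$, so that $\lambda\ge|z-y|/m$. Moving $y$ in direction $e$ decreases $|z-y|_{\mathcal V}$, hence $e\notin D$. By (3.6), $\langle v,e\rangle>0$ for some $v\in\mathcal V_0$. Since all terms conform,
$$\langle v,z\rangle-\sigma_S(v)=\langle v,z-y\rangle\ge\alpha\lambda\ge d(z,S)/\kappa.$$
Apply this to $z\in S(\tilde f)$, and then interchange $f$ and $\tilde f$.

(iii) Choose $y\in S_v$ and $\theta>0$ with $|y-z|\le\alpha(\rho-\theta)$. For $e\in\mathcal E$, the vector $(z+\rho e)-(y+\theta e)$ conforms to $e$, by the definition of $\alpha$. Hence
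$$f'(z+\rho e;e)\ge f'(y+\theta e;e)\ge\frac{f(y+\theta e)-f(y)}\theta\ge0.$$
If $\langle v,e\rangle>0$, then $y+\theta e\notin S$ and the last inequality is strict.

(iv) Let $y\in S_v$ minimize $|y-z|_{\mathcal V}$, and decompose $y-z$. Suppose that a term $\lambda e$ has $\theta:=\lambda-\rho>0$. Since $y-z-\lambda e$ conforms to $e$,
$$0\le\theta f'(z+\rho e;e)\le f(z+\lambda e)-f(z+\rho e)\le f(y)-f(y-\theta e)\le0.$$
Thus $y-\theta e\in S$ and $f'(z+\rho e;e)=0$. The test then forces $\langle v,e\rangle\le0$, so $y-\theta e\in S_v$. This contradicts the choice of $y$. Hence every term has length at most $\rho$, and $|y-z|\le m\rho$. □

A *cell* is a subset of $\mathcal F$ defined by finitely many weak or strict sign conditions on numbers $f'(z;e)$. The following covering is the key step. Its size depends neither on the radius $r$ nor on the diameter of $\psi$.

**PROPOSITION 3.3**

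Let $r>0$ and $0<\varepsilon\le1$. Then $\mathcal F$ can be covered by at most $N_\varepsilon$ cells with the following property. If a cell contains some $f$ with $d_H(\psi,S(f))\le r$, then every $\tilde f$ in it satisfies $d_H(\psi,S(\tilde f))\le(1+\varepsilon)r$.

*Proof*

For each $v\in\mathcal V$ choose a maximizer $x_v$ of $\langle v,\cdot\rangle$ on $\psi$. Put $\rho_0=4r/\alpha^2$ and $\rho=\varepsilon r/(2m\kappa)$.

Suppose that $d_H(\psi,S(f))\le r$. Some $x\in S(f)$ has $|x-x_v|\le r$, and then $\sigma_{S(f)}(v)-\langle v,x\rangle\le2r$. Proposition 3.2(i) gives $d(x_v,S_v(f))\le3r/\alpha<\alpha\rho_0$. By part (iii), $f$ passes all the tests $(x_v,v,\rho_0)$.

For each pair $(v,e)\in\mathcal V\times\mathcal E$, the functions that violate the condition for $e$ in the test $(x_v,v,\rho_0)$ form a cell. These cells have the required property vacuously. Their number is at most $2M^m\le2^{mM}$.

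Every remaining $f$ satisfies $d(x_v,S_v(f))\le m\rho_0$ for all $v$, by part (iv). The ball of radius $m\rho_0$ about $x_v$ has an $(\alpha\rho/2)$-net $Z_v$ with
$$\operatorname{card}Z_v\le\Big(1+\frac{4m\rho_0}{\alpha\rho}\Big)^m\le(33\kappa^4/\varepsilon)^m.$$
For each choice of points $z_v\in Z_v$, form the cell of functions that pass all the tests $(z_v,v,\rho)$. By part (iii), these cells cover the remaining functions.

If $f$ and $\tilde f$ lie in the same such cell, part (iv) shows that $\sigma_{S(f)}(v)$ and $\sigma_{S(\tilde f)}(v)$ are both within $m\rho$ of $\langle v,z_v\rangle$. Part (ii) then gives $d_H(S(f),S(\tilde f))\le2m\kappa\rho=\varepsilon r$. Altogether there are at most $2^{mM}+(33\kappa^4/\varepsilon)^{mM}\le N_\varepsilon$ cells. □

The probabilistic tool is a maximal form of Csiszár's inequality for convex sets [2]. We include the short proof, which adapts his conditioning argument.

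**PROPOSITION 3.4**

Let $\Gamma$ be a set of probability measures defined by finitely many weak or strict sign conditions on integrals of bounded Borel functions. If $\mathrm{KL}(\nu\|\mu)\ge\delta$ for all $\nu\in\Gamma$, then
$$P(\mu_j\in\Gamma\text{ for some }j\ge n)\le e^{-n\delta}.$$

*Proof*

Fix $n'\ge n$. Let $B$ be the event that $\mu_j\in\Gamma$ for some $j\in[n,n']$, and assume $P(B)>0$. On $B$, let $j^*$ be the largest such index. Averaging preserves the sign conditions, so $\nu=E[\mu_{j^*}\mid B]$ belongs to $\Gamma$.

The event $\{j^*=j\}$ is invariant under permutations of $\xi_1,\dots,\xi_j$. Hence each of $\xi_1,\dots,\xi_n$ has law $\nu$ given $B$. Their joint conditional law $\Pi$ has density at most $1/P(B)$ with respect to $\mu^{\otimes n}$. Superadditivity of relative entropy with respect to a product measure gives
$$n\delta\le n\,\mathrm{KL}(\nu\|\mu)\le\mathrm{KL}(\Pi\|\mu^{\otimes n})\le-\log P(B).$$
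Now let $n'\to\infty$. □

Parts (a)–(c) of the main theorem correspond to the three parts of [8, theorem 3.3].

**THEOREM 3.5**

Assume (A1)–(A3). Let $\mu$ be any probability measure on $\mathbb R^T$, $k$ any probability density, $b_n\ge0$ any deterministic bandwidths, and $0<\varepsilon\le1$.

(a) If $k$ vanishes outside $[-\bar\tau,\bar\tau]$, then almost surely, for all large $n$,
$$d_H(\psi,\hat\psi_n)\le(1+\varepsilon)\,\omega_0\Big(\frac{(1+\varepsilon)\log\log n}n\Big)+\kappa_0\bar\tau b_n.$$

(b) For every $n$,
$$E[d_H(\psi,\hat\psi_n)]\le(1+\varepsilon)\int_0^\infty\omega_{b_n}\Big(\frac{u+\log N_\varepsilon}n\Big)e^{-u}\,du.$$

(c) For every $n$ and $u\ge0$,
$$P\big(d_H(\psi,\hat\psi_n)>(1+\varepsilon)\,\omega_{b_n}(u/n)\big)\le N_\varepsilon e^{-u}.$$

(d) For every $n$, $u\ge0$ and $r<\omega_0(u/n)$, there is $\nu$ with $\mathrm{KL}(\nu\|\mu)\le u/n$ such that every estimator $S_n$ with nonempty compact values satisfies
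$$\max_{\pi\in\{\mu,\nu\}}\ \pi^{\otimes n}\big(d_H(\psi(\pi),S_n)>r/2\big)\ge\tfrac14e^{-u}.$$

*Proof*

Fix $b\ge0$ and $r>\omega_b(u/n)$, and take the cells of proposition 3.3. If $d_H(\psi,\psi(\mu_j^b))>(1+\varepsilon)r$, then $f_{\mu_j^b}$ lies in a cell containing no $f$ with $d_H(\psi,S(f))\le r$. For such a cell, let $\Gamma$ be the set of $\nu$ for which $f_{\nu^b}$ belongs to it. By proposition 3.1, $\Gamma$ has the form required in proposition 3.4. By (3.1), all its members have $\mathrm{KL}(\nu\|\mu)>u/n$. Summing over the cells and letting $r\downarrow\omega_b(u/n)$, we obtain
$$P\Big(\sup_{j\ge n}d_H(\psi,\psi(\mu_j^b))>(1+\varepsilon)\,\omega_b(u/n)\Big)\le N_\varepsilon e^{-u}.\tag{3.7}$$
This contains (c). By (c), the $(1-e^{-u})$-quantile of $d_H(\psi,\hat\psi_n)$ is at most $(1+\varepsilon)\omega_{b_n}((u+\log N_\varepsilon)/n)$. Integrating the quantile function gives (b).

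For (a), let $\theta=(1+\varepsilon)^{1/3}$, $n_l=\lceil\theta^l\rceil$ and $u_l=\theta\log l$. Then $\sum_le^{-u_l}<\infty$. For large $l$ and $n_l\le n<n_{l+1}$ we have $u_l/n_l\le(1+\varepsilon)\log\log n/n$. So (3.7) and the Borel–Cantelli lemma prove (a) for $b_n=0$. It remains to show that, for all $\nu$ and $b>0$,
$$d_H(\psi(\nu),\psi(\nu^b))\le\kappa_0\bar\tau b.\tag{3.8}$$
Let $\pi,\tilde\pi$ be $\nu,\nu^b$ in either order. They are the laws of random vectors with $\|\zeta-\tilde\zeta\|_\infty\le\bar\tau b$. Put $\rho=\bar\tau b/\alpha_0$. For $e\in\mathcal E$, the vectors $d=\tilde\zeta-\zeta-\rho Ae$ and $d'=-Ae$ satisfy the sign condition in (3.3). Hence, for $x\in\psi(\pi)$,
$$\Phi'(\tilde\zeta-A(x+\rho e);-Ae)\ge\Phi'(\zeta-Ax;-Ae).$$
Taking expectations and using convexity of the other terms, we get $f'_{\tilde\pi}(x+\rho e;e)\ge f'_\pi(x;e)\ge0$. Thus $f_{\tilde\pi}$ passes the test $(x,0,\rho)$, and proposition 3.2(iv) gives $d(x,\psi(\tilde\pi))\le m\rho$. This proves (3.8).

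Part (d) is Le Cam's two-point argument. Choose $\nu$ with $\mathrm{KL}(\nu\|\mu)\le u/n$ and $d_H(\psi,\psi(\nu))>r$. Outside $B=\{d_H(\psi,S_n)>r/2\}$ we have $d_H(\psi(\nu),S_n)>r/2$. The Bretagnolle–Huber inequality [22, lemma 2.6] gives $\mu^{\otimes n}(B)+\nu^{\otimes n}(B^c)\ge\frac12e^{-n\mathrm{KL}(\nu\|\mu)}$. □

*Remark 3.6*

Comparing (c) and (d), the unsmoothed estimate is optimal at every $\mu$ in the two-point sense, up to a factor $2(1+\varepsilon)$ in the error and $4N_\varepsilon$ in the probability. By (3.8), a compactly supported kernel has $\omega_b\le\omega_0+\kappa_0\bar\tau b$.

The next result evaluates the modulus under the density condition of [8], now for all costs of the form (A2).

**COROLLARY 3.7**

Consider simple recourse, and let $\bar\chi\in A(\psi)$. Suppose that each marginal of $\mu$ has a density of at least $c>0$ on $[\bar\chi_t-r_0,\bar\chi_t+r_0]$. Let $\beta_b$ be the largest uniform distance between corresponding marginal distribution functions of $\mu^b$ and $\mu$. If $\eta:=\sqrt{\delta/2}+\beta_b<cr_0$, then $\omega_b(\delta)\le\kappa\kappa_0\eta/c$.

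*Proof*

Since $Q_\mu$ is strictly convex near $\bar\chi$, we have $A(\psi)=\{\bar\chi\}$. Let $\mathrm{KL}(\nu\|\mu)\le\delta$. By Pinsker's inequality, the marginal distribution functions $\tilde F_t$ of $\nu^b$ are within $\eta$ of those of $\mu$. The one-sided partial derivatives of $Q_{\nu^b}$ are $q_t\tilde F_t(\chi_t\pm)-q_t^+$.

Let $x\in S_v(f_\mu)$ and $\rho>\eta/(c\alpha_0)$. Whenever $[Ae]_t\ne0$, we have $c\min\{\rho|[Ae]_t|,r_0\}>\eta$. Comparing term by term gives $f'_{\nu^b}(x+\rho e;e)\ge f'_\mu(x+\theta e;e)$ for all $e\in\mathcal E$ and small $\theta>0$. Since $f_\mu$ passes the test $(x,v,\theta)$, the function $f_{\nu^b}$ passes $(x,v,\rho)$. Parts (iv) and (ii) of proposition 3.2 give $d_H(\psi,\psi(\nu^b))\le\kappa m\rho$. Let $\rho$ decrease to $\eta/(c\alpha_0)$. □

## 4. Asymptotic analysis for simple recourse

We now take simple recourse and a convex quadratic $g$ with quadratic part $x^\top Hx$. As in [8], the marginal distribution functions $F_t$ are $s\ge1$ times continuously differentiable with bounded $s$-th derivative. The kernel may now change sign, and satisfies
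$$\int k=1,\qquad\int\tau^ik(\tau)\,d\tau=0\quad(0<i<s),\qquad\int(1+|\tau|^s)|k(\tau)|\,d\tau<\infty.$$
For bounded Borel functions $\tilde F=(\tilde F_1,\dots,\tilde F_T)$, let $\psi[\tilde F]$ be the set of global minimizers on $C$ of
$$\tilde f(x)=g(x)+\sum_t\int_0^{[Ax]_t}(q_t\tilde F_t(u)-q_t^+)\,du.$$
Write $f$ for this objective when $\tilde F=F$. Then $\psi=\psi[F]$. We put $\hat\psi_n=\psi[\hat F^{(n)}]$, where $\hat F^{(n)}_t(u)=\int F_{n,t}(u-b_n\tau)k(\tau)\,d\tau$ and $F_{n,t}$ is the empirical distribution function. For $k\ge0$ this agrees with section 3.

Fix $\bar x\in\psi$ and put
$$\bar\chi=A\bar x,\qquad C_0=\{x\in C:\langle\nabla f(\bar x),x-\bar x\rangle=0\},\qquad Lh=(Ah,H^{1/2}h).$$
Let $Y=L(C_0-\bar x)$ and $\mathcal K=\operatorname{cone}Y$, with elements written $w=(y,y')$. Let $\gamma\ge1$ be such that the limits
$$c_t^\pm=\lim_{u\downarrow0}u^{-\gamma}|F_t(\bar\chi_t\pm u)-F_t(\bar\chi_t)|\in[0,\infty]$$
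exist. The value $\gamma=1$ always qualifies, with $c_t^\pm=F_t'(\bar\chi_t)$. Put $c_0=1$ if $\gamma=1$ and $c_0=\infty$ otherwise. Terms with zero argument being read as zero, define
$$G(w)=c_0|y'|^2+\frac1{1+\gamma}\sum_tq_t\,c_t^{\operatorname{sgn}y_t}|y_t|^{1+\gamma}.$$
Our replacement for the density condition of [8] is
$$G(w)>0\quad\text{for all }w\in\mathcal K\setminus\{0\}.\tag{4.1}$$

Under (4.1), $\psi$ is a polytope, as shown below. For $w\in\mathcal K$ put
$$X_x(w)=\{h\in\operatorname{cone}(C_0-x):Lh=w\},\qquad D(w)=\max_{x\text{ vertex of }\psi}d_H(X_x(w),X_x(0)).$$
For $z\in\mathbb R^T$, let $R(z)$ be the largest value of $D$ on the nonempty compact solution set of
$$\min\Big\{G(w)+\sum_tq_tz_ty_t:w\in\mathcal K\Big\}.\tag{4.2}$$
The function $R$ is positively homogeneous of degree $1/\gamma$.

Call $z$ *regular* if (4.2) has a unique solution. If all $c_t^\pm>0$, then (4.1) holds and every $z$ is regular, by strict convexity. Under (4.1) alone, Lebesgue-almost every $z$ is regular. Indeed, each solution gives a supergradient $(q_ty_t)_t$ of the finite concave optimal value function, and $y$ determines the optimal $y'$.

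The following proposition combines the rescaling method of [15] with a support function argument like that of [16].

**PROPOSITION 4.1**

Assume (4.1).

(i) There is a constant $L_0$ such that $d_H(\psi,\psi[\tilde F])\le L_0\eta^{1/\gamma}$ for all $\tilde F$, where $\eta=\max_t\|\tilde F_t-F_t\|_\infty$.

(ii) Let $\tilde F^j=F+\varepsilon_j\Delta^j$ with $0<\varepsilon_j\to0$ and uniformly bounded $\Delta^j$. Suppose that $\Delta_t^j(u_j)\to z_t$ whenever $u_j\to\bar\chi_t$. Then
$$\limsup_j\varepsilon_j^{-1/\gamma}d_H(\psi,\psi[\tilde F^j])\le R(z).$$
If $z$ is regular, the sequence converges to $R(z)$.

*Proof*

For $x\in C_0$ and $w=L(x-\bar x)$,
$$f(x)-f(\bar x)=f_0(w):=|y'|^2+\sum_tq_t\int_0^{y_t}[F_t(\bar\chi_t+u)-F_t(\bar\chi_t)]\,du.$$
We have $\tau^{-1-\gamma}f_0(\tau w)\to G(w)$ as $\tau\downarrow0$. The function $f_0$ is a sum of convex functions of single coordinates, each minimal at $0$. So if $w_j\to w$, $\tau_j\downarrow0$ and $0<\theta<1$, then $f_0(\tau_jw_j)\ge f_0(\tau_j\theta w)$ for large $j$. Therefore
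$$\liminf_j\tau_j^{-1-\gamma}f_0(\tau_jw_j)\ge G(w).\tag{4.3}$$
By (4.1), (4.3) and compactness of the unit sphere, $f_0(w)\ge c|w|^{1+\gamma}$ for some $c>0$ and all small $w\in\mathcal K$. By convexity, this extends to the bounded set $Y$ with a smaller $c>0$.

For $w\in Y$ let $X(w)=\{x\in C_0:L(x-\bar x)=w\}$. Since $\psi\subset C_0$, the growth estimate shows that $\psi=X(0)$. By Hoffman's theorem, $X$ is Lipschitz on $Y$ with respect to $d_H$. We claim that for each $w\in\mathcal K$,
$$d_H(\psi,X(\tau w))=\tau D(w)\quad\text{for all small }\tau>0.\tag{4.4}$$
Let $x$ be a vertex of $\psi$. The polyhedron $X_x(w)$ is nonempty and has the pointed recession cone $X_x(0)=\operatorname{cone}(\psi-x)$. We have $X(\tau w)\subset x+\tau X_x(w)$. For small $\tau$, also $x+\tau h\in X(\tau w)$ for each of the finitely many vertices $h$ of $X_x(w)$. Hence
$$\sigma_{X(\tau w)}(a)-\sigma_\psi(a)=\tau\,\sigma_{X_x(w)}(a)$$
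for all $a$ in the normal cone of $\psi$ at $x$. These normal cones cover $\mathbb R^m$. Taking the largest absolute value over unit vectors $a$ proves (4.4). In particular, $D$ is Lipschitz.

Next we show that $\psi[\tilde F]\subset C_0$ for small $\eta$. The difference $\tilde f-f$ has Lipschitz constant at most $\ell\eta$, with $\ell$ fixed. So $\psi[\tilde F]$ lies in any given neighbourhood of $\psi$ once $\eta$ is small. For $x\in C$ with projection $x'$ onto $C_0$, Hoffman's theorem gives $\langle\nabla f(\bar x),x-x'\rangle\ge c_1|x-x'|$ with a fixed $c_1>0$. The gradient of the convex function $f$ is continuous, and is constant on $\psi$. Thus, near $\psi$,
$$\tilde f(x)-\tilde f(x')\ge(c_1/2-\ell\eta)|x-x'|,$$
which proves the inclusion.

For small $\eta$, the set $\psi[\tilde F]$ is therefore the union of the sets $X(w)$ over the minimizers $w\in Y$ of
$$f_0(w)+\sum_tq_t\int_0^{y_t}(\tilde F_t-F_t)(\bar\chi_t+u)\,du.\tag{4.5}$$
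Comparison with $w=0$ gives $|w|=O(\eta^{1/\gamma})$. This proves (i) for small $\eta$. For other $\eta$ it follows from the boundedness of $C$.

For (ii), put $\tau_j=\varepsilon_j^{1/\gamma}$, replace $w$ by $\tau_jw$ in (4.5), and divide by $\tau_j^{1+\gamma}$. The rescaled minimizers are bounded, and each $w\in\mathcal K$ is eventually feasible. The first term converges pointwise to $G$ and satisfies (4.3). The second converges to $\sum_tq_tz_ty_t$, uniformly on bounded sets. Hence every cluster point of rescaled minimizers solves (4.2). The upper bound now follows from (4.4) and the Lipschitz property of $X$. If (4.2) has the unique solution $w$, then $d_H(\psi[\tilde F^j],X(\tau_jw))=o(\tau_j)$, and (4.4) gives the limit. □

Let $\Sigma$ be the covariance matrix of the indicators $1\{\xi_{1t}\le\bar\chi_t\}$, $t=1,\dots,T$. Put
$$\mathcal Z=\{\Sigma^{1/2}a:|a|\le1\},\qquad R^*=\sup_{z\in\mathcal Z}R(z),\qquad B_t=\frac{(-1)^s}{s!}F_t^{(s)}(\bar\chi_t)\int\tau^sk(\tau)\,d\tau.$$

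**THEOREM 4.2**

In the setting of this section, let $n^{1/2}b_n^s\to\beta<\infty$, and let $Z$ be normal with mean $\beta B$ and covariance $\Sigma$. In (a)–(c), assume (4.1).

(a) Almost surely,
$$\limsup_{n\to\infty}\Big(\frac n{2\log\log n}\Big)^{1/(2\gamma)}d_H(\psi,\hat\psi_n)\le R^*.$$
If every point of $\mathcal Z$ is regular, equality holds, and $(2\delta)^{-1/(2\gamma)}\omega_0(\delta)\to R^*$ as $\delta\downarrow0$.

(b) If $Z$ is almost surely regular, then $n^{p/(2\gamma)}E[d_H(\psi,\hat\psi_n)^p]\to E[R(Z)^p]<\infty$ for all $p>0$.

(c) If $Z$ is almost surely regular, then $n^{1/(2\gamma)}d_H(\psi,\hat\psi_n)$ converges in distribution to $R(Z)$.

(d) If $\Sigma$ is nonsingular and (4.1) fails, then $n^{1/(2\gamma)}d_H(\psi,\hat\psi_n)$ is not bounded in probability, and its expectation tends to infinity.

*Proof*

Put $U_{n,t}=F_{n,t}-F_t$. Taylor's formula gives
$$\hat F_t^{(n)}(u)-F_t(u)=\int U_{n,t}(u-b_n\tau)k(\tau)\,d\tau+b_n^sB_{n,t}(u),\tag{4.6}$$
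where the $B_{n,t}$ are uniformly bounded and $B_{n,t}(u_n)\to B_t$ whenever $u_n\to\bar\chi_t$. Also, if $V_n\to V$ uniformly with $V$ bounded and continuous, dominated convergence gives $\int V_n(u_n-b_n\tau)k(\tau)\,d\tau\to V(\bar\chi_t)$.

By Donsker's theorem [23], the processes $n^{1/2}U_{n,t}$ converge jointly in distribution, in the uniform norm, to centred Gaussian processes with bounded continuous paths. Their values at the points $\bar\chi_t$ have covariance $\Sigma$. Proposition 4.1(ii), with $\varepsilon_n=n^{-1/2}$, and the extended continuous mapping theorem [23, theorem 1.11.1] now give (c).

Let $\eta_n=\max_t\|\hat F_t^{(n)}-F_t\|_\infty$. By (4.6) and the Dvoretzky–Kiefer–Wolfowitz inequality $P(n^{1/2}\|U_{n,t}\|_\infty>u)\le2e^{-2u^2}$, all moments of $n^{1/2}\eta_n$ are bounded. Proposition 4.1(i) gives uniform integrability, and (b) follows.

For (a), let $\varepsilon_n=(2\log\log n/n)^{1/2}$. By Finkelstein's theorem [7], almost surely each sequence $U_{n,t}/\varepsilon_n$ is relatively compact in the uniform norm, with continuous limit points. By the multivariate law of the iterated logarithm, the vectors $(U_{n,t}(\bar\chi_t)/\varepsilon_n)_t$ have cluster set $\mathcal Z$. Since $b_n^s=o(\varepsilon_n)$, proposition 4.1(ii) applies along subsequences. This proves the inequality and the case of equality.

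To evaluate $\omega_0$, let $\mathrm{KL}(\nu_j\|\mu)\le\delta_j\downarrow0$ and $\varepsilon_j=(2\delta_j)^{1/2}$. Write the marginal distribution functions of $\nu_j$ as $F+\varepsilon_j\Delta^j$. Apply the entropy inequality $\int\phi\,d\nu\le\mathrm{KL}(\nu\|\mu)+\log\int e^\phi d\mu$ to $\lambda\varepsilon_j\phi$. For fixed $\lambda>0$, uniformly over uniformly bounded $\phi$, this gives
$$\varepsilon_j^{-1}\int\phi\,d(\nu_j-\mu)\le\frac1{2\lambda}+\frac\lambda2\operatorname{Var}_\mu\phi+O(\varepsilon_j).$$
Taking $\pm$ indicators of half-lines shows that the $\Delta^j$ are uniformly bounded. Taking $\pm$ indicators of shrinking intervals and large $\lambda$ shows that $\Delta_t^j(u_j)-\Delta_t^j(\bar\chi_t)\to0$ when $u_j\to\bar\chi_t$. Finally, take $\phi_a(\zeta)=\sum_ta_t(1\{\zeta_t\le\bar\chi_t\}-F_t(\bar\chi_t))$ and optimize over $\lambda$. Every cluster point $z$ of $(\Delta_t^j(\bar\chi_t))_t$ then satisfies $\langle a,z\rangle\le(a^\top\Sigma a)^{1/2}$ for all $a$, so $z\in\mathcal Z$. By proposition 4.1(ii), the upper limit of $(2\delta)^{-1/(2\gamma)}\omega_0(\delta)$ is at most $R^*$.

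Conversely, let $a^\top\Sigma a<1$. The density $1+\varepsilon_j\phi_a$ with respect to $\mu$ has relative entropy $\delta_ja^\top\Sigma a+O(\varepsilon_j^3)$, which is at most $\delta_j$ for large $j$. It satisfies the hypothesis of proposition 4.1(ii) with $z=\Sigma a$. By homogeneity of $R$, the lower limit is at least $R^*$.

For (d), choose $h\in\operatorname{cone}(C_0-\bar x)$ with $Lh\ne0$ and $G(Lh)=0$. Then $Lh=(y,0)$ with $y\ne0$, so $V=\sum_tq_tZ_ty_t$ is a nondegenerate normal variable. Let $\hat f_n$ be the estimated objective and $\tau_n=n^{-1/(2\gamma)}$. For fixed $\lambda>0$, the point $\bar x+\lambda\tau_nh$ is eventually feasible. By (4.5) and (4.6),
$$\tau_n^{-1-\gamma}[\hat f_n(\bar x+\lambda\tau_nh)-\hat f_n(\bar x)]\to\lambda V\quad\text{in distribution}.$$
If $d_H(\psi,\hat\psi_n)\le r\tau_n$, some minimizer of $\hat f_n$ lies within $r\tau_n$ of $\bar x$. Since $\hat f_n-f$ has Lipschitz constant at most $\ell\eta_n$, the left-hand side is then at least $-\ell rn^{1/2}\eta_n$. Hence, for every $u>0$,
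$$\limsup_nP(d_H(\psi,\hat\psi_n)\le r\tau_n)\le P(\lambda V\ge-\ell ru)+\sup_nP(n^{1/2}\eta_n>u).$$
Let $\lambda\to\infty$ and then $u\to\infty$. The bound becomes $P(V\ge0)<1$, whatever the value of $r$. This proves (d). □

*Remark 4.3*

Under the density condition of [8] we may take $\gamma=1$, and every $z$ is regular. Parts (a)–(c) then replace the three estimates of [8, theorem 3.3] by equalities. If $n^{1/2}b_n^s$ is merely bounded, the proof of (a) is unchanged, and (b) and (c) hold along subsequences on which it converges. The upper bounds from proposition 4.1(i) need only that the sample for each single time interval is i.i.d.

When equality holds in (a) and $R^*>0$, the unsmoothed error divided by $\omega_0(\log\log n/n)$ has upper limit exactly $1$. Thus the leading constant in theorem 3.5(a) cannot be lowered.

*Remark 4.4*

For $\gamma=1$, condition (4.1) says that every $h\in\operatorname{cone}(C_0-\bar x)$ with $Hh=0$ and $F_t'(\bar\chi_t)[Ah]_t=0$ for all $t$ satisfies $Ah=0$. By proposition 4.1(i), this is sufficient for the mean rate $n^{-1/2}$. By theorem 4.2(d), it is also necessary when $\Sigma$ is nonsingular.

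## 5. Examples

*An energy contract.* Let $A$ be the identity and $H=0$. Let $C$ be a box intersected with a balance constraint $\sum_tx_t=\text{const}$, with no bound active at $\bar x$. In the setting of theorem 4.2, suppose that $|F_t(\bar\chi_t+u)-F_t(\bar\chi_t)|$ is asymptotic to a positive multiple of $|u|^{\gamma_t}$, where $1\le\gamma_1\le\dots\le\gamma_T$. We allow $\gamma_T=\infty$, meaning that $\bar\chi_T$ lies outside the support, but assume $\gamma_{T-1}<\infty$.

Here $\mathcal K=\{(y,0):\sum_ty_t=0\}$. For $\gamma=\gamma_{T-1}$, condition (4.1) holds and every $z$ is regular. Moreover, $R(z)>0$ whenever $q_{T-1}z_{T-1}\ne q_Tz_T$. If $q_{T-1}Z_{T-1}-q_TZ_T$ has positive variance, the exact rate is therefore $n^{-1/(2\gamma_{T-1})}$. The flattest marginal does not affect the rate.

*A tender at the end of the support.* Take simple recourse with $m=T=1$, $A=1$, $C=[-1,1]$ and $g(x)=q_1^+x$. Let $F(u)=u^\gamma$ on $[0,1]$, with any $\gamma>0$, and let $b_n=0$. For $\nu$ on $[0,1]$ we have $\psi(\nu)=[-1,\min\operatorname{supp}\nu]$. Hence $\omega_0(\delta)=(1-e^{-\delta})^{1/\gamma}$ and
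$$P\big(d_H(\psi,\hat\psi_n)>\omega_0(u/n)\big)=e^{-u}\quad\text{for all }n\text{ and }u\ge0.$$
So the exponent in theorem 3.5(c) is exact. The theorem gives the true rate $n^{-1/\gamma}$, whereas a bound through the uniform distance of distribution functions gives only $n^{-1/(2\gamma)}$.

*A random technology matrix.* Theorem 3.5 does not extend to random $A$. Minimize $E(\langle\xi,x\rangle-1)_+$ over $[-2,2]^2$, with $\xi$ uniform on the unit circle. Then $\psi$ is the unit disc. If the largest gap in the support of $\nu$ has a small angle $\vartheta$, then $d_H(\psi,\psi(\nu))=1/\cos(\vartheta/2)-1$. Since $\mathrm{KL}(\nu\|\mu)\le\delta$ forces $\vartheta\le2\pi\delta$, we have $\omega_0(u/n)=O(n^{-2})$ for fixed $u$. The largest gap in the sample is of order $\log n/n$ in probability, so the actual error is of order $(\log n/n)^2$.

## References

[1] D. Banholzer, J. Fliege and R. Werner, On rates of convergence for sample average approximations in the almost sure sense and in mean, Math. Progr. 191(2022)307–345.

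[2] I. Csiszár, Sanov property, generalized I-projection and a conditional limit theorem, Ann. Probab. 12(1984)768–793.

[3] J. Cslovjecsek, F. Eisenbrand, M. Pilipczuk, M. Venzin and R. Weismantel, Efficient sequential and parallel algorithms for multistage stochastic integer programming using proximity, in: *Proc. 29th European Symposium on Algorithms* (2021).

[4] D. Dentcheva and W. Römisch, Differential stability of two-stage stochastic programs, SIAM J. Optim. 11(2000)87–112.

[5] D.L. Donoho and R.C. Liu, Geometrizing rates of convergence, II, Ann. Statist. 19(1991)633–667.

[6] J.C. Duchi and F. Ruan, Asymptotic optimality in stochastic optimization, Ann. Statist. 49(2021)21–48.

[7] H. Finkelstein, The law of the iterated logarithm for empirical distributions, Ann. Math. Statist. 42(1971)607–615.

[8] N. Gröwe, W. Römisch and R. Schultz, A simple recourse model for power dispatch under uncertain demand, Ann. Oper. Res. 59(1995)135–164.

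[9] R. Hemmecke and R. Schultz, Decomposition of test sets in stochastic integer programming, Math. Progr. 94(2003)323–341.

[10] D.S. Hochbaum and J.G. Shanthikumar, Convex separable optimization is not much harder than linear optimization, J. ACM 37(1990)843–862.

[11] A.J. Hoffman, On approximate solutions of systems of linear inequalities, J. Res. Nat. Bur. Standards 49(1952)263–265.

[12] L. Jiang and A. Pananjady, Instance-optimal stochastic convex optimization: Can we improve upon sample-average and robust stochastic approximation?, arXiv:2603.25657 (2026).

[13] Y.M. Kaniovski, A.J. King and R.J-B Wets, Probabilistic bounds (via large deviations) for the solutions of stochastic programming problems, Ann. Oper. Res. 56(1995)189–208.

[14] A.J. King and R.T. Rockafellar, Asymptotic theory for solutions in statistical estimation and stochastic programming, Math. Oper. Res. 18(1993)148–162.

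[15] K. Knight, Limiting distributions for $L_1$ regression estimators under general conditions, Ann. Statist. 26(1998)755–770.

[16] S. Liu, F. Bunea and J. Niles-Weed, Asymptotic confidence sets for random linear programs, arXiv:2302.12364 (2023).

[17] K. Murota, H. Saito and R. Weismantel, Optimality criterion for a class of nonlinear integer programs, Oper. Res. Lett. 32(2004)468–472.

[18] H.D. Nguyen, J. Westerhout and X. Guo, On rates of convergence for sample average approximations without smoothness, arXiv:2604.25153 (2026).

[19] R.T. Rockafellar, The elementary vectors of a subspace of $R^N$, in: *Combinatorial Mathematics and its Applications* (University of North Carolina Press, 1969) pp. 104–127.

[20] W. Römisch and R. Schultz, Lipschitz stability for stochastic programs with complete recourse, SIAM J. Optim. 6(1996)531–547.

[21] A. Shapiro, Quantitative stability in stochastic programming, Math. Progr. 67(1994)99–108.

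[22] A.B. Tsybakov, *Introduction to Nonparametric Estimation* (Springer, New York, 2009).

[23] A.W. van der Vaart and J.A. Wellner, *Weak Convergence and Empirical Processes* (Springer, New York, 1996).

[24] S. Vogel, Universal confidence sets for solutions of optimization problems, SIAM J. Optim. 19(2008)1467–1488.

[25] H. Yang and M. Yuan, Geometry, local minimax risk, and the limits of sample average approximation in linear stochastic optimization, arXiv:2611.25007 (2026).

[26] Y. Zhu, S. Chatterjee, J. Duchi and J. Lafferty, Local minimax complexity of stochastic convex optimization, arXiv:1605.07596 (2016).
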